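# Consensus on Aggregate Costs in Distributed Dynamic Programming in Fewer than √q Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $q$ agents, each of which knows one region of a discounted Markov decision process, that must agree on a vector of aggregate costs. Vertovec and Margellos proved that distributed value iteration reaches this consensus at a linear rate, which deteriorates as the discount factor $\alpha$ approaches one. We show that if the transitions of each agent involve at most $\Delta$ regions, with $\Delta$ fixed, then accuracy $\varepsilon$ is reached after $q^{1/2-1/(4\Delta+6)}\operatorname{polylog}\frac{q}{(1-\alpha)\varepsilon}$ rounds of one-bit broadcasts, for any number of states and actions. In its dependence on $q$, this is polynomially below the $\sqrt q$ rounds of interior-point methods. For unrestricted transitions we give an error bound for every time-varying network. We prove that on large replicas of that network no protocol with polynomially long messages improves the bound by a constant factor.

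## I. Introduction

Aggregation allows agents to solve a large dynamic program while exchanging only summaries of their regions. In the scheme of Vertovec and Margellos [1], each agent performs Bellman updates on its own states and communicates a weighted average of their costs. The main theorem of [1] states that the agents reach consensus, provided that every pair communicates directly within any $B+1$ iterations. The rate is linear and depends on $B$ in an unspecified way. A closely related scheme appears in Bertsekas and Yu [2], and the classical theory of asynchronous contractions [3], [4] gives accuracy $\varepsilon$ after $O((B+1)H\ln(H/\varepsilon))$ iterations, where $H=1/(1-\alpha)$.

The factor $H$ can be traded for a power of the number of agents. The method of Chen, Li and Yannakakis [5] finds the fixed point of a sup-norm contraction on $\mathbb R^q$ with about $q^2$ evaluations, later improved to about $q$, up to logarithms. When each agent interacts with a bounded number of others, path following [6] with a universal barrier for each agent [7] needs about $\sqrt q$ rounds. This is the best bound with logarithmic dependence on $H$ that we know how to obtain from the literature. Work on decomposable convex programs [8], [9] reduces the total number of oracle calls or bits, which is a different measure.

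Existing lower bounds for value iteration assume a span condition on the iterates [10], [11]. Those of Shihab [12] cover general protocols, but rest on large distances or narrow cuts in the network, and so give nothing when all agents are linked.

The contributions of this paper are as follows.

1. For bounded interaction we give an algorithm that, under the network assumption of [1], has polylogarithmic dependence on $H$ and an exponent of $q$ below $1/2$, even with one-bit messages. This is the main result.
2. For unrestricted interaction we remove the network assumption and determine the optimal error, including its constant, on large replicated networks. The upper bound here is a routine refinement of [4], and the contribution is the matching lower bound.
3. When regions are joined through few states, the first algorithm approximates the true optimal cost, with no aggregation error.

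The first result changes the weights of the barriers along the path, an idea due in other settings to Mądry [13] and Lee and Sidford [14]. Our regularizer makes an agent's barrier heavy once the path leaves a region that the agent has described in advance. The lower bound combines pointer chasing [15] with the polynomial designs of [16]. Set systems with small intersections play a similar role in lower bounds for sketching valuations [17].

Section II describes the model and the algorithms, and Section III analyzes them. Section IV draws the consequences for traffic routing, and Section V concludes.

## II. Problem Setup

### A. Multi-agent Markov Decision Processes

A finite state space is partitioned into regions $I_1,\dots,I_q$. Agent $\ell$ knows the finite action sets $U(i)$, the probabilities $p(i,u,j)$ and the costs $g(i,u,j)\in[0,1]$ for $i\in I_\ell$ only. It also has disaggregation weights $d_{\ell i}\ge0$, $i\in I_\ell$, which sum to one. The optimal discounted cost is $J^*$.

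For $V:I_\ell\to\mathbb R$ and $r\in\mathbb R^q$, extend $V$ by $V(j)=r_m$ for $j\in I_m$, $m\neq\ell$, and put
$$\mathcal T_\ell(V,r)(i)=\min_{u\in U(i)}\sum_jp(i,u,j)\,[g(i,u,j)+\alpha V(j)].$$
Let $V_\ell[r]$ be the fixed point of $\mathcal T_\ell(\cdot,r)$, and let $R_\ell(r)=\sum_id_{\ell i}V_\ell[r](i)$.

The value $V_\ell[r](i)$ is a minimum, over local policies, of functions $a+\pi^\top r$. Here $a\ge0$, and the vector $\pi\geq 0$ of discounted exit probabilities satisfies $\|\pi\|_1\le\alpha$. Hence $R_\ell$ is concave and nondecreasing, and both $R$ and $V_\ell[\cdot]$ are $\alpha$-Lipschitz in the sup norm. The map $R$ preserves $[0,H]^q$, so it has a unique fixed point $\bar r$, which lies in that cube. The vectors $\bar r$ and $V_\ell^*=V_\ell[\bar r]$ are the limits studied in [1].

Let $S_\ell$ consist of $\ell$ and the indices of the regions reachable from $I_\ell$ in one step, and let $\Delta=\max_\ell|S_\ell|$. The function $R_\ell$ depends only on the coordinates in $S_\ell$.

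### B. Distributed Value Iteration

At iteration $k=0,1,\dots$, which leads from time $k$ to time $k+1$, agent $m$ can send to agent $\ell$ if $(m,\ell)\in E(k)$. We count iterations and do not charge for local computation. The hypothesis of [1] is the following.

**Assumption II.1.** For a known integer $B\ge0$ and every $k$, the set $E(k)\cup\dots\cup E(k+B)$ contains every ordered pair of distinct agents.

Algorithm 1 is the scheme of [1], with relaying added so that this assumption is not needed.

**Algorithm 1 (relayed value iteration).** Agent $\ell$ starts with all entries of $V_\ell$ and $r_\ell$ equal to $H/2$, and with counters $n_{\ell,m}=0$. At each iteration it does the following.

1. Set $V_\ell\leftarrow\mathcal T_\ell(V_\ell,r_\ell)$, $r_{\ell,\ell}\leftarrow\sum_id_{\ell i}V_\ell(i)$ and $n_{\ell,\ell}\leftarrow1+\min_mn_{\ell,m}$.
2. Send $(r_\ell,n_\ell)$ on all available links.
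3. For each $m\ne\ell$, keep the stored or received $m$-th entry that has the largest counter.

### C. Path Following with Advance Descriptions

Define the convex bodies
$$K_\ell=\{x\in[-2H,2H]^{S_\ell}:x_\ell\le R_\ell(x)\},$$
and let $K$ be the set of $x\in\mathbb R^q$ whose restriction to each $S_\ell$ lies in $K_\ell$. Functions on $\mathbb R^{S_\ell}$ are also viewed as functions on $\mathbb R^q$.

If $x\le R(x)$, iterating $R$ gives $x\le\bar r$. Thus $\bar r$ is the greatest element of $K$. Moreover, $K$ contains the cube of sup-norm radius $1/2$ about $z_0=-H\mathbf 1$, because on that cube $R_\ell(x)\ge-\alpha(H+\frac12)\ge-H+\frac12$.

Agent $\ell$ uses the universal barrier and its local norm,
$$\phi_\ell(x)=\ln\operatorname{vol}\big((K_\ell-x)^\circ\big),\qquad\|h\|_{\ell,x}^2=h^\top\nabla^2\phi_\ell(x)h,$$
where $^\circ$ denotes the polar. The *distance from* $y$ always refers to $\|\cdot\|_{\ell,y}$. Put $A=2\Delta+3$. For an *anchor* $z\in\operatorname{int}K$, define
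$$v^z_\ell(x)=\phi_\ell(x)-\phi_\ell(z),\qquad\sigma^z_\ell(x)=A-\nabla\phi_\ell(z)^\top(x-z).$$
We show below that $\sigma_\ell^z\ge1$ on $K_\ell$. Writing $v,\sigma$ for these two functions, set
$$\psi^z_\ell=v+\eta\big[e^{v}+\sigma\,(v+2\Delta\ln\sigma-D)\big],\qquad F_{z,c}(x)=c^\top x+\sum_\ell\psi^z_\ell(x).\tag{1}$$
The parameters $\eta$ and $D$ depend only on $q$ and $\Delta$, and are fixed in the proof.

For messages of $b\le q^{\Delta+1}$ bits, let
$$T=(qb^2)^{1/(2\Delta+3)},\qquad Z_\ell(z)=\{x\in\operatorname{int}K_\ell:\ \sigma^z_\ell(x)\le T,\ e^{v_\ell^z(x)}\le T\}.$$
If more than $q^{\Delta+1}$ bits are available, the surplus is not used.

A *patch* with center $y$ is a rounded Taylor expansion that determines $\phi_\ell$ and its first two derivatives to high accuracy within distance $1/2$ of $y$. To *open* an anchor $z$, every agent $\ell$ broadcasts a patch at $z$, together with enough patches that each point of $Z_\ell(z)$ is within distance $1/16$ of a center.

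**Algorithm 2 (path following with advance descriptions).**

1. Announce the sets $S_\ell$ and open $z_0$. Choose $c_0$ so that, up to rounding, $z_0$ minimizes $F_{z_0,c_0}$.
2. Form $c_1,\dots,c_J$ as follows. Halve $c$ until $\|c\|_1\le1/(4H)$. Replace it by $-t\mathbf 1$, where $\|t\mathbf 1\|_1=1/(4H)$. Double $t$ until $t\ge4Aq/\varepsilon$.
3. For $j=0,\dots,J-1$:
   - Let $z_{j+1}$ be the computed minimizer of $F_{z_j,c_j}$, and open it.
   - Track the minimizer of $(1-s)F_{z_j,c_j}+sF_{z_{j+1},c_{j+1}}$ as $s$ goes from $0$ to $1$.
   - Whenever the tracked point is farther than $1/4$ from all centers of some agent, perform a *refresh*: every agent broadcasts a patch at that point.
4. Let $r$ be the last computed minimizer. Agent $\ell$ outputs $r$ and $V_\ell[r]$.

All agents carry out the tracking by the same deterministic computation on the broadcast data. They therefore hold the same point at all times, and they communicate only at openings and refreshes.

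## III. Algorithm Analysis

We begin with the main result. Put $L=\ln(3qH/\varepsilon)$.

**Theorem III.1.** *Consider Assumption II.1, and let $\varepsilon\in(0,1)$ and $b\ge1$. Algorithm 2 can be run with each agent sending a single $b$-bit word per iteration, the same on all its links. It stops after at most*
$$C_\Delta\,(B+1)\Big(1+q^{\frac12-\frac1{4\Delta+6}}\,b^{-\frac1{2\Delta+3}}\Big)L^{\Delta+5}$$
*iterations, where $C_\Delta$ depends only on $\Delta$. All agents then hold the same $r$, with $\|r-\bar r\|_\infty\le\varepsilon$ and $\|V_\ell[r]-V_\ell^*\|_\infty\le\varepsilon$ for every $\ell$.*

*Proof.* Constants, including those in $O(\cdot)$, depend only on $\Delta$. A quantity is *moderate* if it is at most $e^{O(L)}$. An error is *negligible* if it is at most $e^{-C'L}$, where $C'$ is chosen large after all moderate bounds have been fixed.

**Step 1: barrier estimates.** We omit the index $\ell$. The universal barrier of an $n$-dimensional convex body is an $n$-self-concordant barrier [7]. It therefore has the following properties [18, Ch. 4], where $x$ is interior and $\rho=\|y-x\|_x$.

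- (a) If $\rho<1$, then $y$ is interior and $(1-\rho)\|\cdot\|_x\le\|\cdot\|_y\le(1-\rho)^{-1}\|\cdot\|_x$.
- (b) We have $|\nabla\phi(x)^\top h|\le\sqrt\Delta\|h\|_x$, and $\nabla\phi(x)^\top(y-x)\le\Delta$ for $y\in K_\ell$.
- (c) For interior $y$, $(\nabla\phi(y)-\nabla\phi(x))^\top(y-x)\ge\rho^2/(1+\rho)\ge\rho-1$.

Let $y\in K_\ell$. Applying (c) to $z$ and $(z+y)/2$, and (b) at this midpoint, gives $\frac12\|y-z\|_z-1\le\Delta-\frac12\nabla\phi(z)^\top(y-z)$. That is,
$$\sigma^z(y)\ge1+\|y-z\|_z.\tag{2}$$
If $x\pm h\in K_\ell$, adding (2) at these two points gives $\|h\|_z\le\sigma^z(x)$. By (a) this applies whenever $\|h\|_x\le1$, so
$$\|\cdot\|_z\le\sigma^z(x)\,\|\cdot\|_x.\tag{3}$$

For $x\ne z$, let $\rho=\|x-z\|_z$ and $y=z+(z-x)/\rho\in K_\ell$. By (b), the derivative of $\tau\mapsto\phi(x+\tau(y-x))$ is at most $\Delta/(1-\tau)$. Integrating from $0$ to $\rho/(1+\rho)$ and using (2), we get
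$$v^z(x)\ge-\Delta\ln\sigma^z(x).\tag{4}$$

Let $\mathcal E$ be the unit ball of $\|\cdot\|_x$, and let $\mathcal P=(K_\ell-x)^\circ$. By (a), $\mathcal P\subset\mathcal E^\circ$. The observation preceding (3), with $z=x$, gives $(K_\ell-x)\cap(x-K_\ell)\subset A\mathcal E$, and hence $\mathcal E^\circ/A\subset\mathcal P-\mathcal P$. The Rogers–Shephard inequality [19] gives $\operatorname{vol}(\mathcal P-\mathcal P)\le4^\Delta\operatorname{vol}\mathcal P$. Therefore
$$C^{-1}e^{\phi(x)}\le\sqrt{\det\nabla^2\phi(x)}\le Ce^{\phi(x)}.\tag{5}$$

By (a), we always have $\|h\|_x\ge\|h\|_\infty/(2H)$ on $\mathbb R^{S_\ell}$. Call $x$ *regular* if $\|h\|_x/\|h\|_\infty$ is also moderate. At a regular point $|\phi|=O(L)$, and $\nabla\phi$ and $\nabla^2\phi$ are moderate.

If $z$ is regular and $\sigma^z(x)$ and $e^{v^z(x)}$ are moderate, then $x$ is regular. Indeed, the eigenvalues of $\nabla^2\phi(x)$ relative to $\nabla^2\phi(z)$ are at least $\sigma^z(x)^{-2}$ by (3), and their product is at most $Ce^{2v^z(x)}$ by (5).

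**Step 2: the cost of an opening.** Let $y$ be regular, and let $\xi$ be uniform on $(K_\ell-y)^\circ$. The change of variables $\xi\mapsto\xi/(1-\xi^\top h)$ gives
$$e^{\phi(y+h)-\phi(y)}=\mathbb E\,(1-\xi^\top h)^{-|S_\ell|-1}.$$
By (a), $|\xi^\top h|\le\|h\|_y$. For $\|h\|_y\le1/2$, the right side is thus bounded below by a positive constant. Its power series, and those of its first two derivatives, converge geometrically, so truncation at degree $O(L)$ leaves a negligible error.

A patch consists of $y$, $\phi(y)$ and the $O(L^\Delta)$ moments of $\xi$ up to that degree. Since $\xi$ and $h$ are moderate, $O(L^2)$ bits suffice for each moment. A patch therefore has $O(L^{\Delta+2})$ bits.

Now let $z$ be regular, so that all points of $Z_\ell(z)$ are regular. Take a maximal family of points $y\in Z_\ell(z)$ whose balls $\{x:\|x-y\|_y\le1/50\}$ are disjoint. By (5), each ball has volume at least $e^{-\phi(z)}/(CT)$. By (2) and (3), all of them lie within distance $2T$ of $z$, a set of volume at most $CT^\Delta e^{-\phi(z)}$. The family therefore has $O(T^{\Delta+1})$ members.

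By maximality and (a), every point of $Z_\ell(z)$ is within distance $1/20$ of a member. It is within $1/16$ after the members are rounded to $O(L)$ bits. An opening thus costs each agent $O(T^{\Delta+1}L^{\Delta+2})$ bits.

**Step 3: curvature.** By (b),
$$2(\nabla\sigma^\top h)(\nabla\phi^\top h)\ge-\tfrac{\sigma}{2}\|h\|_x^2-\tfrac{2\Delta}{\sigma}(\nabla\sigma^\top h)^2 .$$
The left side is the cross term in the Hessian of $\sigma v$. The last term on the right is cancelled by the Hessian of $2\Delta\sigma\ln\sigma$. Differentiating (1) twice, we obtain
$$\nabla^2\psi^z_\ell\succeq\big(1+\eta e^{v}+\tfrac{\eta}{2}\sigma\big)\nabla^2\phi_\ell.\tag{6}$$
Hence $\nabla^2F_{z,c}\succeq I/(4H^2)$. By (4), $F_{z,c}$ tends to infinity at the boundary of $K$, so it has a unique minimizer. Outside $Z_\ell(z)$, the factor in (6) is at least $\eta T/2$.

**Step 4: the anchors stay centered.** Put $Q=2Aq$ and $\gamma(y)=c^\top y-\min_{x\in K}c^\top x$. From now on we replace $c^\top x$ by $\gamma(x)$ in $F_{z,c}$, which changes it only by a constant. Call $(z,c)$ *$\lambda$-centered* if
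$$\gamma(z)\le\lambda Q\quad\text{and}\quad\sum_\ell\sigma^z_\ell(y)\le\lambda\big(Q+\gamma(y)\big)\ \text{ for all }y\in K.\tag{7}$$
We claim that $\eta$ and $D$ can be chosen so that, if $(z,c)$ is 3-centered and $x$ minimizes $F=F_{z,c}$, then $(x,c)$ is 1-centered.

Suppose that $\eta\le1$, $D\geq 0$ and $\eta D\le1/12$. By (4), $v\ge-\sigma/12-C$ and $v+2\Delta\ln\sigma\ge0$. Thus $\psi_\ell^z\ge\eta e^v-\sigma/6-C$. Together with (7), this gives
$$F(y)\ge\sum_\ell\Big(\tfrac16\sigma^z_\ell(y)+\eta e^{v^z_\ell(y)}\Big)-Cq,\qquad F(z)\le Cq.\tag{8}$$
Write $\sigma_\ell,v_\ell$ for the values at $x$. Since $F(x)\le F(z)$, we have
$$\sum_\ell(\sigma_\ell+\eta e^{v_\ell})\le C_0q,$$
with a constant $C_0\ge A$ that does not depend on $\eta$ or $D$. Choose
$$\eta=\eta_0/\ln(3q),\qquad D=(2\Delta+1)\ln(C_0q/\eta)+2\Delta.$$
Both $\eta$ and $\eta D$ tend to zero with $\eta_0$, uniformly in $q$. We take $\eta_0$ to be a sufficiently small constant.

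We have $\nabla\psi^z_\ell(x)=w_\ell\nabla\phi_\ell(x)-\beta_\ell\nabla\sigma^z_\ell$, where
$$w_\ell=1+\eta(e^{v_\ell}+\sigma_\ell),\qquad\beta_\ell=\eta(D-v_\ell-2\Delta\ln\sigma_\ell-2\Delta).$$
The choice of $D$ and (4) give $0\le\beta_\ell\le\eta D$. The equation $\nabla F(x)^\top(y-x)=0$ reads
$$\sum_\ell\big[w_\ell\sigma^x_\ell(y)+\beta_\ell\sigma^z_\ell(y)\big]=\Gamma+\gamma(y)-\gamma(x),\tag{9}$$
where
$$\Gamma=\sum_\ell(Aw_\ell+\beta_\ell\sigma_\ell)\le Aq+A\eta\sum_\ell e^{v_\ell}+\eta(A+D)C_0q.\tag{10}$$
For $y\in K$, all terms on the left of (9) are nonnegative.

By (10), $\Gamma\le C_1q$ with $C_1$ independent of $\eta_0$. Convexity of $\phi_\ell$ and (2) give $\sigma^x_\ell(z)\ge\max(v_\ell,0)$. Taking $y=z$ in (9) therefore yields
$$\eta\sum_\ell e^{v_\ell}\max(v_\ell,0)\le(C_1+6A)q.$$
Split the agents according to whether $v_\ell$ exceeds $C_2=4(C_1+6A)$. This gives $\eta\sum_\ell e^{v_\ell}\le q/4+\eta e^{C_2}q$. For small $\eta_0$ the right side is at most $q/2$, and also $\eta(A+D)C_0\le A/2$. Then (10) improves to $\Gamma\le Q$.

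Since $w_\ell\ge1$, (9) now gives $\sum_\ell\sigma_\ell^x(y)\le Q+\gamma(y)-\gamma(x)$. Choosing $y$ with $\gamma(y)=0$ shows that $\gamma(x)\le Q$. This proves the claim.

We apply the claim inductively. At $x=z$ we have $\nabla\psi_\ell^z(z)=\tau\nabla\phi_\ell(z)$, with the same $\tau\in[1,2]$ for all $\ell$. Hence, up to rounding, $c_0=-\tau\sum_\ell\nabla\phi_\ell(z_0)$ and
$$0\le\sum_\ell\sigma_\ell^{z_0}(y)=Aq+\big(\gamma(y)-\gamma(z_0)\big)/\tau.$$
It follows that $(z_0,c_0)$ is 3-centered.

The cube about $z_0$ and (b) show that $c_0$ is moderate. So all $c_j$ are moderate, and $J=O(L)$. By (2), (7) and the same cube, the first component of any 3-centered pair $(z,c_j)$ is regular, with a bound independent of $j$.

A 1-centered pair remains 3-centered if its point is moved negligibly and $c$ is halved or doubled. The same holds when $c$ is replaced by $-t\mathbf 1$, because both functions $\gamma$ are then at most $1$ on $K$. Thus all $(z_j,c_j)$ are 3-centered, provided that the minimizers are computed with negligible error. Step 6 verifies this, one value of $j$ at a time.

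The last minimizer $x$ satisfies $x\le\bar r$ and $t\mathbf 1^\top(\bar r-x)=\gamma(x)\le Q$. Hence $\|x-\bar r\|_\infty\le\varepsilon/2$, which gives the asserted accuracy.

**Step 5: the length of the path.** Fix $j$, and put $F^0=F_{z_j,c_j}$, $F^1=F_{z_{j+1},c_{j+1}}$ and $F^s=(1-s)F^0+sF^1$. The minimizer $x_s$ of $F^s$ is a smooth function of $s$. Let $G(s)=F^1(x_s)-F^0(x_s)$. Differentiating $\nabla F^s(x_s)=0$ gives
$$G'(s)=-\dot x_s^\top\nabla^2F^s(x_s)\,\dot x_s.$$

By (8), both $F^0$ and $F^1$ are at least $-Cq$. Both are at most $Cq$ at $x_0$, since $x_0$ minimizes $F^0$ and is negligibly far from $z_{j+1}$. From $F^s(x_s)\le F^s(x_0)$ we obtain
$$(1-s)F^0(x_s)\le Cq,\qquad sF^1(x_s)\le Cq.$$
One of $F^0(x_s)$ and $F^1(x_s)$ is therefore $O(q)$. By (8) and Step 1, $x_s$ is regular, so $|G|$ and $\|\dot x_s\|_\infty$ are moderate. We also have $G(0)-G(s)\le Cq/(1-s)$.

On each interval $[1-2^{-i},1-2^{-i-1}]$, the Cauchy–Schwarz inequality now bounds $\int\sqrt{-G'}$ by $C\sqrt q$. After $O(L)$ such intervals the remaining integral is at most $1$, because $|G|$ is moderate. Hence
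$$\int_0^1\big(\dot x_s^\top\nabla^2F^s(x_s)\dot x_s\big)^{1/2}ds=O(\sqrt q\,L).\tag{11}$$

**Step 6: tracking and refreshes.** Within an inverse-moderate distance of the path, $F^s$ is smooth and strongly convex with a moderate condition number. Its gradient can be evaluated with negligible error at any point covered by a patch of every agent.

The agents advance $s$ in sufficiently small inverse-moderate increments. After each increment they run gradient descent from the previous point. The refresh rule keeps all these iterates within distance $1/3$ of a center of every agent. Each $x_s$ is thus computed with negligible error. Errors do not accumulate, since $x_s$ is defined exactly by $s$ and the rounded anchors and cost vectors.

Suppose that agent $\ell$ causes a refresh at $s_2$, and let $s_1$ be the parameter of the preceding refresh or opening. Let $s'$ be the last parameter in $[s_1,s_2]$ at which $x_s\in Z_\ell(z_j)\cup Z_\ell(z_{j+1})$, or $s'=s_1$ if there is none. Then $x_{s'}$ is within distance $1/16$ of some center of agent $\ell$, whereas $x_{s_2}$ is farther than $1/5$ from it. By (a),
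$$\int_{s'}^{s_2}\|\dot x_s\|_{\ell,x_s}\,ds\ge\tfrac45\big(\tfrac15-\tfrac1{16}\big)>\tfrac1{10}.$$
On $(s',s_2]$ the path is outside both sets, so (6) gives $\nabla^2F^s\succeq(\eta T/2)\nabla^2\phi_\ell$. Each refresh therefore uses at least $\sqrt{\eta T/2}/10$ of the length in (11). There are $O(L^{3/2}\sqrt{q/T})$ refreshes for each $j$.

By Assumption II.1, a word repeated for $B+1$ iterations reaches all agents. Summing over the $O(L)$ values of $j$, the number of iterations is
$$O\Big((B+1)\,L^{\Delta+5}\big(1+T^{\Delta+1}/b+\sqrt{q/T}\big)\Big).$$
For our choice of $T$, both $T^{\Delta+1}/b$ and $\sqrt{q/T}$ equal $q^{(\Delta+1)/(2\Delta+3)}b^{-1/(2\Delta+3)}$. ∎

The bound does not involve the numbers of states and actions. Its dependence on $\varepsilon$ is a power of a logarithm, so value iteration remains faster if $\varepsilon\to0$ with everything else fixed.

We next drop both the bound on $\Delta$ and Assumption II.1. For $s<k$, write $(m,s)\leadsto(\ell,k)$ if there are agents $m=a_s,\dots,a_k=\ell$ such that, for each $i$, either $a_i=a_{i+1}$ or $(a_i,a_{i+1})\in E(i)$. Define
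$$N_\ell(k)=\min_m\ \max\big(\{0\}\cup\{1+N_m(s):(m,s)\leadsto(\ell,k)\}\big).\tag{12}$$
This number depends only on the schedule $E(\cdot)$. It is nondecreasing in $k$ and at most $k$.

The *$\rho$-fold replica* of a schedule replaces each agent by a *site* of $\rho$ agents. Two agents are linked at an iteration if their sites are equal or linked. Replication leaves (12) unchanged.

**Theorem III.2.** *Consider any schedule.*

*(i) At every time $k$, Algorithm 1 satisfies*
$$\max\big\{\|r_\ell^k-\bar r\|_\infty,\ \|V_\ell^k-V_\ell^*\|_\infty\big\}\le\tfrac H2\,\alpha^{N_\ell(k)}.$$

*(ii) Fix $\ell$ and $k\ge1$, and let $N=N_\ell(k)$. Consider the $\rho$-fold replica, with $q$ agents in all. Fix an agent at site $\ell$, and any randomized protocol that sends $b$ bits per link and iteration. Suppose that a prime $P$ and an integer $1\le\kappa<P$ satisfy $(N+1)P^2<\rho$ and $P^\kappa\ge100k^3q^2b$. Then there is an instance with one state per agent on which, with probability at least $4/5$, that agent's estimate of $\bar r$ at time $k$ has sup-norm error at least*
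$$\tfrac H2\,\alpha^N(1-\kappa/P)^N.$$

*Proof.* (i) The inequalities
$$|r_{\ell,m}-\bar r_m|\le\tfrac H2\alpha^{n_{\ell,m}},\qquad\|V_\ell-V_\ell^*\|_\infty\le\tfrac H2\alpha^{n_{\ell,\ell}}$$
hold initially and are preserved by relaying. They are preserved by an update, because $\mathcal T_\ell$ is $\alpha$-Lipschitz in $(V,r)$ and $\mathcal T_\ell(V_\ell^*,\bar r)=V_\ell^*$. By induction, the counter $n_{\ell,m}$ at time $k$ is the maximum in (12).

(ii) We first choose a chain of sites. Set $(m_{N+1},k_{N+1})=(\ell,k)$. For $t=N,\dots,0$, let $m_t$ attain the minimum in (12) for $(m_{t+1},k_{t+1})$. Let $k_t$ be the largest $s$ with $(m_t,s)\leadsto(m_{t+1},k_{t+1})$. For $t\ge1$ this gives $N_{m_t}(k_t)=t-1$. For $t=0$ there is no such $s$, and we put $k_0=-1$.

Choose disjoint *layers* $0,\dots,N$ that avoid the given agent. Layer $t$ consists of $P^2$ agents of site $m_t$, indexed by $\mathbb F_P^2$. Let $\Omega$ be the set of graphs of polynomials of degree at most $\kappa$ over $\mathbb F_P$. It has $M=P^{\kappa+1}$ members. Each member has $P$ points, and any two share at most $\kappa$ points.

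Draw $f_0\in\Omega$ and maps $f_1,\dots,f_N:\Omega\to\Omega$ independently and uniformly. Put $\omega_0=f_0$ and $\omega_t=f_t(\omega_{t-1})$. The instance is as follows.

- Every state has a self-loop. Its cost is $0$ for the states of layer $0$ in $\omega_0$, and $1$ otherwise.
- A state $a$ in layer $t\ge1$ has a further action for each $\omega$ with $a\in f_t(\omega)$. This action costs $1$ and moves to a uniform point of $\omega$ in layer $t-1$.

The data of layer $t$ depend only on $f_t$, and $\bar r=J^*$.

By induction on $t$, the quantity $H-J^*$ in layer $t$ equals $H\alpha^t$ on $\omega_t$, and is at most $H\alpha^t[1-(1-\kappa/P)^t]$ elsewhere. Indeed, a state in $\omega_t$ can use the action $\omega_{t-1}$. Any other state has only actions $\omega\ne\omega_{t-1}$ besides its self-loop, and these land in $\omega_{t-1}$ with probability at most $\kappa/P$. An estimate with error below the stated bound therefore determines $\omega_N$ by thresholding. By averaging, it suffices to show that a deterministic protocol finds $\omega_N$ with probability at most $1/5$.

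Let $W_t$ be the list of messages sent by layer $t$ at iterations up to $k_t$, and let $f_{-t}$ denote all $f_i$ with $i\ne t$. By the choice of $k_t$, the pair $(W_t,f_{-t})$ determines $W_{t+1}$ for $t<N$. For $t=N$ it determines the given agent's estimate. Let $\delta_t$ be the expected total variation distance between the law of $\omega_t$ given $(W_t,f_{-t})$ and the uniform law. Since $W_0$ is empty, $\delta_0=0$.

For $t\ge1$, let $Y$ consist of $W_{t-1}$, $W_t$ and all $f_i$ with $i\notin\{t-1,t\}$. Fix the latter. Each message in $W_t$ is determined by $f_t$ and earlier messages in $W_{t-1}$. Each message in $W_{t-1}$ is determined by $f_{t-1}$ and earlier messages in $W_t$, because $k_{t-1}<k_t$. Thus $(W_{t-1},W_t)$ is the transcript of a two-party protocol, and the inputs producing it form a product set. Consequently $f_{t-1}$ and $f_t$ are independent given $Y$.

Let $\theta(Y,\omega)\in[0,1]$ be the distance from uniform of the law of $f_t(\omega)$ given $Y$. The mutual information of $f_t$ and $Y$ is at most $kq^2b$. Subadditivity of entropy, Pinsker's inequality and Jensen's inequality give
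$$\mathbb E\,\frac1M\sum_\omega\theta(Y,\omega)\le\sqrt{\frac{kq^2b}{2M}}.$$
The pair $(Y,f_{t-1})$ determines $(W_t,f_{-t})$ and $\omega_{t-1}$. By conditional independence, $\delta_t\le\mathbb E\,\theta(Y,\omega_{t-1})$. In turn, $Y$ is determined by $(W_{t-1},f_{-(t-1)})$, so the law of $\omega_{t-1}$ given $Y$ is on average within $\delta_{t-1}$ of uniform. Hence
$$\delta_t\le\delta_{t-1}+\sqrt{kq^2b/(2M)}.$$
Since $N\le k$, we get $\delta_N\le1/10$. The probability of finding $\omega_N$ is at most $1/M+\delta_N<1/5$. ∎

Under Assumption II.1 we have $N_\ell(k)\ge\lfloor k/(B+1)\rfloor$. More generally, all $N_\ell(k)$ tend to infinity whenever the links that occur infinitely often form a strongly connected graph. The limit does not depend on the schedule, so the bound on $|V_\ell^*-J^*|$ proved in [1] for $B=0$ holds for all such schedules.

For fixed $k$ and $b\le q^{O(1)}$, one can take $P$ of order $\sqrt{\rho/(N+1)}$ and $\kappa=O(1)$. The ratio of the bounds in (i) and (ii) then tends to one as $\rho\to\infty$. Rounding the values in Algorithm 1 to within $\zeta$ adds at most $\zeta H$ in (i), so the comparison is valid for finite messages. On the complete graph, which is the replica of a single site, the ratio tends to one for all $k=o(q^{1/3})$.

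## IV. Application to Traffic Routing

In the routing problem of [1], regions are districts of a road network. If each district borders at most four others, then $\Delta\le5$, and Theorem III.1 gives consensus after $(B+1)q^{6/13}L^{O(1)}$ one-bit iterations. Districts along a ring road have $\Delta\le3$, for which the exponent is $4/9$. An agent's messages depend on its local model only through $S_\ell$ and $R_\ell$.

If few roads join the districts, the aggregation error can be removed as well. Call a state a *gate* if it can be entered in one step from another region. Gates are labeled by their region and their index within it.

**Corollary IV.1.** *Consider Assumption II.1. Suppose that, for every $\ell$, at most $\Delta$ gates lie in $I_\ell$ or are reachable from it in one step. Then every agent can compute $J^*$ on its region to within $\varepsilon$, with the message length and iteration bound of Theorem III.1.*

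*Proof.* Use one variable $x_i$ for each gate, and let $S_\ell$ be the set of gates in the hypothesis. Agents with $S_\ell$ empty need not communicate. Define $V_\ell[x]$ with terminal cost $x_j$ at each outside gate $j$, and put $R_i(x)=V_\ell[x](i)$ for each gate $i\in I_\ell$.

As in Section II, $R$ is a concave, nondecreasing $\alpha$-contraction. By Bellman's equation, its fixed point $\bar x$ is the restriction of $J^*$ to the gates, and $V_\ell[\bar x]=J^*$ on $I_\ell$. Let $K_\ell\subset[-2H,2H]^{S_\ell}$ impose $x_i\le R_i(x)$ for all gates in $I_\ell$. Then $K$ has greatest element $\bar x$ and contains the cube of radius $1/2$ about $-H\mathbf 1$. Each of the at most $\Delta q$ variables belongs to some $S_\ell$. These are the only properties of the bodies used in the proof of Theorem III.1. ∎

These statements are asymptotic. The constants grow quickly with $\Delta$, and we have not implemented Algorithm 2.

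## V. Conclusion

When each agent interacts with a bounded number of others, consensus on the aggregate costs needs polynomially fewer than $\sqrt q$ rounds of one-bit broadcasts, up to factors polylogarithmic in $q$, the horizon and the inverse accuracy. Without that restriction, relayed value iteration is asymptotically optimal on large replicas of any network.

We do not claim that the exponent in Theorem III.1 is optimal, since the instances in Theorem III.2 have unbounded $\Delta$. The best exponent for fixed $\Delta$ remains open, as does a version of Algorithm 2 with practical local computation.
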